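# Limits of Incentive Mechanisms Under System Misspecification in Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls computed from an inaccurate model of a congestion game lose part of their efficiency guarantee. We ask how much of this loss any incentive mechanism can recover. We consider atomic congestion games with polynomial costs of degree at most $d$, whose non-negative coefficients are known up to relative error $\delta<1$. The designer knows every action set, has unlimited computation, and may charge each agent any deterministic function of the joint action, provided that a pure Nash equilibrium always exists. Two simple policies are available. Enforcing the model's optimum gives a pure price of anarchy of at most $\kappa=(1+\delta)/(1-\delta)$, and charging nothing gives the classical bound $\rho_d$. We prove that, in the worst case over games, no mechanism improves on $\min\{\kappa,\rho_d\}$ by more than a factor of 4. The factor tends to 1 as $d\to\infty$, uniformly in $\delta$. For each fixed $d\ge1$, the best guarantee is $1+2\delta+O(\delta^2)$ as $\delta\to0$ and $\rho_d-\Theta(1-\delta)$ as $\delta\to1$.

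## I. Introduction

Roads, power grids and data networks are shared by users who weigh only their own costs. The resulting inefficiency is measured by the *price of anarchy (PoA)*, the system cost of the worst equilibrium divided by the optimal system cost. An operator can lower the PoA with tolls, but must compute them from cost parameters that are only estimates.

Chiu and Ferguson [1] studied this misspecification for linear local tolls in atomic congestion games. They showed that, in each fixed game, sufficiently small errors create no new equilibria. They also gave a linear program for the worst-case PoA of a given toll rule under relative error $\delta$, and left open the design of optimally robust incentives.

It is natural to hope that a richer mechanism would do much better. With an exact model, personalized fines achieve a PoA of 1. With an inexact model, agents still respond to their true costs, so well-designed payments might let them correct the designer's errors while keeping them coordinated.

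In this work, we show that there is little room for this. Consider polynomial costs of degree at most $d\ge1$ with non-negative coefficients. Let $R_d(\delta)$ be the best worst-case pure PoA attainable with deterministic payments that preserve the existence of pure equilibria. The payments may depend arbitrarily on the model, the agent's identity and the joint action. Let $\kappa=(1+\delta)/(1-\delta)$, and let $\rho_d$ be the PoA without tolls. We prove that, for all $\delta\in[0,1)$,

$$
\max\{\tfrac14,\,1-2\varepsilon_d\}\cdot\min\{\kappa,\rho_d\}\ \le\ R_d(\delta)\ \le\ \min\{\kappa,\rho_d\},
\tag{1}
$$

where $\varepsilon_d=\exp(-(1+o(1))\ln^2 d)$ does not depend on $\delta$. The upper bound comes from either dictating the model's optimum or not intervening. For large degree, the better of these two policies is therefore asymptotically optimal at every error level. For each fixed degree, we also find the exact slope of $R_d$ at $\delta=0$ and the order at which it approaches $\rho_d$ as $\delta\to1$.

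Our results add to the literature on the limits of taxation in atomic congestion games. The value $\rho_d$ was determined in [2]. For exact models, [3], [4] designed tolls using global information, and [5] found the optimal local tolls. Paccagnan and Gairing [6] showed that no polynomial-time intervention beats the $(d+1)$st Bell number unless P = NP. The lower bounds in these works restrict either the form of the payments or the designer's computation. They do not apply to $R_d$, since $R_d(0)=1$. Our bounds come from the error in the model alone.

Other work treats uncertainty within particular families of mechanisms. Ferguson, Brown and Marden [7] study the value of information for tolls in simple networks. Konda, Chandan and Marden [8] optimize local utilities when the agents misjudge resource values, and the ratio $\kappa$ also appears in their bounds. Hill, Collins and Brown [9] relate the PoA under local tolls to the stability of equilibria. Christodoulou et al. [10] study coordination mechanisms with mispredicted demand. We know of no earlier lower bound for arbitrary payments in congestion games with misspecified costs.

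Our proofs borrow three ideas. The first is to change the true costs while keeping an equilibrium in place. This is Maskin's monotonicity principle [11], used similarly for cost-oblivious payment rules in [12]. The second is the counting argument for multiparty set disjointness in Nisan [13], credited there to Radhakrishnan and Srinivasan. Roughgarden [14] used such communication bounds to limit the PoA of auctions. The third is the pair of load patterns that attains $\rho_d$ in [2]. Our contribution is a set of games in which these ideas apply to whichever equilibrium the mechanism induces.

Sec. II defines the model. Sec. III proves the factor 4 and treats large errors. Sec. IV proves the sharp bounds for small errors and for large degree. Sec. V evaluates the bounds for affine and quartic costs.

## II. Preliminaries

A congestion game $G(\gamma)$ has $n$ agents and a finite resource set $E$. Agent $i$ selects an action $a_i\in\mathcal A_i\subseteq2^E$. For an allocation $a\in\mathcal A:=\prod_i\mathcal A_i$, the *load* $|a|_e$ is the number of agents using $e$. Fix $d\ge1$. Resource costs are $\ell_e(x;\gamma)=\sum_{j=0}^d\gamma_{e,j}x^j$ with $\gamma\ge0$. The agent costs and the system cost are

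$$
C_i(a;\gamma)=\sum_{e\in a_i}\ell_e(|a|_e;\gamma),\qquad \mathcal L(a;\gamma)=\sum_i C_i(a;\gamma).
$$

Both are linear in $\gamma$.

The designer knows $\delta\in[0,1)$ and a *model* $(n,E,\mathcal A,\tilde\gamma)$ whose optimal system cost is positive. As in [1], the true parameters satisfy $|\tilde\gamma_{e,j}-\gamma_{e,j}|\le\delta\gamma_{e,j}$. Equivalently, $\gamma$ lies in

$$
\Gamma:=\{\gamma: w\le\gamma\le\kappa w\},\qquad w:=\frac{\tilde\gamma}{1+\delta},\qquad \kappa:=\frac{1+\delta}{1-\delta}.
$$

We specify models by giving $w$.

**Definition 1.** A *payment scheme* $P$ consists of functions $P_i:\mathcal A\to\mathbb R$, one per agent. An *equilibrium* of $(G(\gamma),P)$ is an allocation at which no agent $i$ can lower $C_i(\cdot\,;\gamma)+P_i(\cdot)$ by changing only its own action. The scheme is *admissible* if an equilibrium exists for every $\gamma\in\Gamma$.

All resource tolls and subsidies are admissible, whether local or global, linear or nonlinear, by Rosenthal's potential [15]. The same holds after adding personalized prices on actions. As in [1], payments do not enter the system cost, and $\mathrm{PoA}(G(\gamma),P)$ is the largest system cost of an equilibrium divided by $\min_a\mathcal L(a;\gamma)$.

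**Definition 2.** The *optimal robust PoA* is

$$
R_d(\delta):=\sup_{\text{models}}\ \inf_{P\text{ admissible}}\ \sup_{\gamma\in\Gamma}\ \mathrm{PoA}(G(\gamma),P).
$$

We next recall the untolled bound. Let $k\ge1$ be the largest integer with $k^{d+1}\le(k+1)^d$. Since $x^{d+1}/(x+1)^d$ is increasing, we have $x^{d+1}\le(x+1)^d$ for $0\le x\le k$. Also $k=(1+o(1))\,d/\ln d$. There are unique weights $\pi_k,\pi_{k+1}\ge0$ summing to 1 such that

$$
\sum_{r\in\{k,k+1\}}\pi_r\,r^{d+1}=\sum_{r\in\{k,k+1\}}\pi_r\,(r+1)^d=:\rho.
\tag{2}
$$

Aland et al. [2] proved that $\rho=\rho_d$ is the worst-case PoA without payments. Their upper bound supplies a number $\nu>1$ such that

$$
D_j(x,y):=\rho\,y^{j+1}+(\nu-1)x^{j+1}-\nu\,y(x+1)^j\ \ge\ 0
\tag{3}
$$

for all integers $x,y\ge0$ and $0\le j\le d$. Taking $x=y=j=1$ gives $\rho\ge\nu+1$. For affine costs, $\rho=5/2$ and $\nu=3/2$.

**Proposition 1.** $R_d(\delta)\le\min\{\kappa,\rho\}$.

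*Proof.* The scheme $P=0$ gives $\rho$. Alternatively, let $o$ minimize $\mathcal L(\cdot\,;w)$, and fine agent $i$ whenever $a_i\ne o_i$. For a large enough fine, $o$ is the unique equilibrium for every $\gamma\in\Gamma$. For every allocation $b$,
$$\mathcal L(o;\gamma)\le\kappa\mathcal L(o;w)\le\kappa\mathcal L(b;w)\le\kappa\mathcal L(b;\gamma).\qquad\blacksquare$$

The following observation lets us alter the true costs without knowing anything about the payments.

**Lemma 1.** If $a$ is an equilibrium of both $(G(\gamma),P)$ and $(G(\Delta),0)$, then it is an equilibrium of $(G(\gamma+\Delta),P)$.

*Proof.* For each agent and each deviation, add the two equilibrium inequalities and use linearity. $\blacksquare$

In all our lower bounds, each resource has cost $\gamma_ex^d$. We then drop the index $j$ and call a coefficient the *weight* of its resource.

## III. Robust PoA Under Large Misspecification

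Our first model looks the same from every allocation. Whichever equilibrium the designer induces, the model error can hide a worst-case untolled game around it.

**Proposition 2.** For every $d\ge1$ and $\delta\in[0,1)$,

$$
R_d(\delta)\ \ge\ \frac{\rho(\kappa+2)}{\kappa+3\rho-1}\ \ge\ \frac14\min\{\kappa,\rho\}.
$$

The bound holds already for a model with $k+2$ agents and two actions per agent.

*Proof.* Let $n=k+2$, and label each agent's actions 0 and 1. For each $r\in\{k,k+1\}$, each $Q\subseteq[n]$ of size $r+1$ and each $z\in\{0,1\}^Q$, create a resource $(Q,z)$ of *order* $r$ with

$$
w_{(Q,z)}=\frac{\pi_r}{(r+1)\binom n{r+1}}.
$$

Agent $i$ uses $(Q,z)$ exactly when $i\in Q$ and $a_i=z_i$.

If $z$ differs from $a$ in $h$ coordinates of $Q$, the load is $r+1-h$. Hence every allocation has the same system cost under $w$, namely

$$
N=\sum_r\pi_r\sum_{h=0}^r u_{r,h},\qquad u_{r,h}:=\binom{r+1}h\frac{(r+1-h)^{d+1}}{r+1}.
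$$

We have $u_{r,0}=(r+1)^d$ and $u_{r,1}=r^{d+1}$. For $1\le h<r$ we have $r-h\le k$, so

$$
\frac{u_{r,h+1}}{u_{r,h}}=\frac1{h+1}\cdot\frac{(r-h)^{d+1}}{(r-h+1)^d}\le\frac1{h+1}.
$$

Thus $\sum_{h\ge1}u_{r,h}\le r^{d+1}\sum_{h\ge1}1/h!\le2r^{d+1}$. By (2), $N\le3\rho$.

Fix an admissible $P$ and an equilibrium $a$ of $(G(w),P)$. *Mark* $(Q,z)$ if $z$ differs from $a$ in exactly one coordinate, and call that agent the *dissenter*. Set $\Delta_e=(\kappa-1)w_e$ on marked resources and $\Delta_e=0$ elsewhere. Then $w+\Delta\in\Gamma$.

The marked resources of order $r$ have load $r$ at $a$ and total $\Delta$-weight $(\kappa-1)\pi_r$. There is exactly one for each choice of $Q$ and dissenter in $Q$. By symmetry and (2), every agent has $C_i(a;\Delta)=(\kappa-1)\rho/n$.

If agent $i$ switches, the marked resources it uses are exactly those of which it is the dissenter, now at load $r+1$. Its cost under $\Delta$ becomes

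$$
\frac{\kappa-1}n\sum_r\pi_r(r+1)^d=\frac{(\kappa-1)\rho}n.
$$

So $a$ is an equilibrium of $(G(\Delta),0)$. By Lemma 1, it is also an equilibrium of $(G(w+\Delta),P)$.

If all agents switch, every marked resource has load 1. Therefore

$$
\mathrm{PoA}(G(w+\Delta),P)\ge\frac{N+(\kappa-1)\rho}{N+\kappa-1}\ge\frac{\rho(\kappa+2)}{\kappa+3\rho-1},
$$

because the middle expression is non-increasing in $N$. The last inequality of the proposition follows from $\kappa+3\rho\le4\max\{\kappa,\rho\}$. $\blacksquare$

By Prop. 2, no mechanism improves on $\rho$ by more than $3\rho(\rho-1)/\kappa$. We now show that an improvement of order $1/\kappa$ is attainable with constant local tolls. This agrees with the robustness of constant tolls observed numerically in [1].

**Proposition 3.** For each $d\ge1$ there is an $\eta>0$ with the following property. For every $\delta\in[0,1)$, every model and every $\gamma\in\Gamma$, the constant tolls $\tau_e=\nu^{-1}\sum_jw_{e,j}$ give a PoA of at most

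$$
\rho-\frac{\eta(\rho-1)}{\kappa+\eta}.
$$

*Proof.* Let $K=2^{d+1}\nu/(\nu-1)$, $\eta_0=\min\{1,(\nu-1)/2\}$ and $\eta=\eta_0/K^{d+1}$. We first show that

$$
D_j(x,y)+1\ge\eta\,x^{j+1}\quad\text{for all integers }x>y\ge0\text{ and }0\le j\le d.
\tag{4}
$$

If $j=0$, then $D_0\ge(\nu-1)x$. If $x\ge Ky$, then $\nu y(x+1)^j\le(\nu-1)x^{j+1}/2$. In both cases (4) follows.

In the remaining case, $j\ge1$ and $1\le y<x<Ky$, so it suffices to show $D_j+1\ge\eta_0y^{j+1}$. For $y=1$ this follows from (3). For $y\ge2$, put $u=\lfloor x/y\rfloor$, $z=x/y$ and $z'=(x+1)/y$. Then $1\le u\le z<z'\le u+1$, and

$$
\begin{aligned}
\frac{D_j(x,y)}{y^{j+1}}&=D_j(u,1)+(\nu-1)\big(z^{j+1}-u^{j+1}\big)+\nu\big((u+1)^j-(z')^j\big)\\
&\ge(\nu-1)\big[(z-u)+(u+1-z')\big]=(\nu-1)\Big(1-\frac1y\Big)\ge\eta_0.
\end{aligned}
$$

This proves (4).

Now let $a$ be an equilibrium and $b$ an optimum, with loads $x_e$ and $y_e$. Sum the equilibrium inequalities for the deviations $a_i\to b_i$, bound each load after a deviation by $x_e+1$, and multiply by $\nu$. This gives

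$$
\mathcal L(a;\gamma)-\rho\mathcal L(b;\gamma)+\sum_{e,j}\big[\gamma_{e,j}D_j(x_e,y_e)+w_{e,j}(x_e-y_e)\big]\le0.
$$

Each bracket is at least $(\eta/\kappa)\gamma_{e,j}(x_e^{j+1}-y_e^{j+1})$:

- If $x_e=y_e$, this is (3).
- If $x_e<y_e$, then $D_j\ge(\rho-\nu)y_e^{j+1}\ge y_e-x_e$. Since $\gamma\ge w$, the bracket is non-negative.
- If $x_e>y_e$, then $w\ge\gamma/\kappa$ makes the bracket at least $\gamma_{e,j}(D_j+1)/\kappa$, and (4) applies.

Hence $(1+\eta/\kappa)\mathcal L(a;\gamma)\le(\rho+\eta/\kappa)\mathcal L(b;\gamma)$, which is the claim. $\blacksquare$

## IV. Sharp Lower Bounds via Set Disjointness

To remove the factor 4, we use a second limitation of payments. Each agent's equilibrium condition involves only that agent's own costs. When there are many actions, these conditions cannot certify that no action is cheap for all agents at once.

A *colored model* has $n\ge2$ agents, each with $q$ actions labeled by the *colors* $1,\dots,q$. We take $q$ large enough that

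$$
(2q)^n(1-1/n)^q<1.
\tag{5}
$$

Action $c$ of agent $i$ contains a *private* resource $(i,c)$ with $w_{(i,c)}=1/n$, which belongs to no other action. All remaining resources are called *shared* and may be arranged arbitrarily. Let $\mathcal L_{\rm sh}(a)$ be their contribution to $\mathcal L(a;w)$. Let $\mathbf c$ denote the allocation in which every agent selects color $c$.

**Lemma 2.** Fix a colored model and an admissible $P$. There exist

- parameters $\gamma\in\Gamma$ equal to $w$ on all shared resources,
- an equilibrium $a$ of $(G(\gamma),P)$,
- a set $S$ of agents whose colors in $a$ are pairwise distinct, and
- a color $c$,

such that, with $\sigma=|S|/n$,

$$
\mathcal L(a;\gamma)=\kappa-(\kappa-1)\sigma+\mathcal L_{\rm sh}(a),\qquad \mathcal L(\mathbf c;\gamma)=1+\mathcal L_{\rm sh}(\mathbf c).
\tag{6}
$$

*Proof.* For a tuple $X=(X_1,\dots,X_n)$ of subsets of $[q]$, define $\gamma^X\in\Gamma$ as follows. It equals $w$ on shared resources. It gives $(i,c)$ weight $1/n$ if $c\in X_i$, and weight $\kappa/n$ otherwise. The cost function of agent $i$ depends on $X$ only through $X_i$.

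There are $n^q$ tuples $X$ that partition $[q]$, with empty parts allowed. For each one, choose an equilibrium $a$ of $(G(\gamma^X),P)$ and put $S=\{i:a_i\in X_i\}$. The parts are disjoint, so the agents in $S$ have distinct colors.

There are at most $(2q)^n$ pairs $(a,S)$. By (5), some pair is chosen for a family $\mathcal X$ of more than $(n-1)^q$ partitions. Fix this pair.

Suppose that for each color there were an agent who receives that color in no partition of $\mathcal X$. Then $|\mathcal X|\le(n-1)^q$, a contradiction. So there is a color $c$ such that, for every $i$, some $X^{(i)}\in\mathcal X$ has $c\in X^{(i)}_i$.

Put $Y_i=X_i^{(i)}$ and $\gamma=\gamma^Y$. Agent $i$ has the same cost function under $Y$ as under $X^{(i)}$, so $a_i$ is still a best response to $a_{-i}$. Thus $a$ is an equilibrium of $(G(\gamma),P)$. Finally, $a_i\in Y_i$ exactly when $i\in S$, and $c\in Y_i$ for all $i$. This gives (6). $\blacksquare$

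So either most agents pay $\kappa$ times too much for their private resources, or many agents are scattered over distinct colors. We now choose shared resources that make scattering costly.

**Proposition 4.** For every $d\ge1$ and $\delta\in[0,1)$,

$$
R_d(\delta)\ \ge\ \kappa-\frac{(\kappa-1)^2}{\kappa+2^d-2}.
$$

*Proof.* Let $\beta=(\kappa-1)/(2^d-1)$. Take a colored model with one shared resource of weight $\beta/n^q$ for each map $f:[q]\to[n]$. Agent $i$ uses $f$ exactly when $f(a_i)=i$. Fix an admissible $P$ and apply Lemma 2. At $\mathbf c$ every shared resource has load 1, so $\mathcal L(\mathbf c;\gamma)=1+\beta$.

Let $p_s$ be the fraction of agents with color $s$ in $a$. Each color class contains at most one member of $S$, so $p_s\le1-\sigma+1/n$. The load $Z$ of a uniformly random $f$ is the number of colors $s$ with $a_{f(s)}=s$. It is a sum of independent Bernoulli variables with means $p_s$. Hence

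$$
\mathbb E Z=1,\qquad\mathbb E[Z(Z-1)]=1-\sum_sp_s^2\ge1-\max_sp_s\ge\sigma-\frac1n.
$$

For integers $Z\ge0$,

$$
Z^{d+1}-Z=Z(Z-1)(1+Z+\dots+Z^{d-1})\ge(2^d-1)Z(Z-1).
$$

Therefore $\mathcal L_{\rm sh}(a)=\beta\,\mathbb E Z^{d+1}\ge\beta+(\kappa-1)(\sigma-1/n)$. Substituting in (6), the terms in $\sigma$ cancel, and

$$
\mathrm{PoA}(G(\gamma),P)\ge\frac{\kappa+\beta-(\kappa-1)/n}{1+\beta}.
$$

Letting $n\to\infty$ gives $(\kappa+\beta)/(1+\beta)$, which equals the stated bound. $\blacksquare$

Prop. 4 is nearly tight while $\kappa-1$ is small compared with $2^d$. It never exceeds $2^d$, whereas $\rho\ge k^{d+1}$. To cover all error levels, we combine Lemmas 1 and 2 and hide a worst-case untolled game among the scattered agents. Define

$$
\varepsilon_d:=\left(\frac{5\cdot2^{d+1}(k+2)^{k+2}}{\rho}\right)^{1/(k+5)}.
\tag{7}
$$

Since $k^{d+1}\le\rho\le(k+1)^{d+1}$ and $k\sim d/\ln d$, we have $\ln\rho\sim d\ln d$. The numerator in (7) has logarithm $O(d)$. Hence $\varepsilon_d=\exp(-(1+o(1))\ln^2d)$.

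**Proposition 5.** For every $d\ge1$ and $\delta\in[0,1)$,

$$
R_d(\delta)\ge(1-2\varepsilon_d)\min\{\kappa,\rho\}.
$$

*Proof.* Write $\varepsilon=\varepsilon_d$. We may assume $\varepsilon<1/2$. Set

$$
\beta=\frac{\varepsilon}{2^{d+1}},\qquad\mu=\frac{\varepsilon^{k+3}}{5(k+2)^{k+2}},\qquad t=(\kappa-1)\beta\mu.
$$

By (7), $\varepsilon\beta\mu\rho=1$, so

$$
\varepsilon t\rho=\kappa-1.
\tag{8}
$$

Choose $n>(k+3)/\varepsilon$ large enough that $(\varepsilon-(k+3)/n)^{k+3}\ge\frac45\varepsilon^{k+3}$.

*Step 1: the model.* We use a colored model. For $r\in\{k,k+1\}$, a shared resource of order $r$ is specified by:

- an ordered tuple of $r+2$ distinct agents, namely *carriers* $i_1,\dots,i_r$ and *spares* $v_1,v_2$;
- a map $f:[q]\to\{0,1,\dots,r\}$;
- a map $g:[q]\to\{1,2\}$.

Carrier $i_s$ uses the resource exactly when $f(a_{i_s})=s$. Spare $v_s$ uses it exactly when $g(a_{v_s})=s$. No other agent uses it. We include all such resources, and give those of order $r$ equal weights summing to $\beta\pi_r$.

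When all agents select one color, each shared resource is used by exactly one spare and at most one carrier. Hence $\mathcal L_{\rm sh}(\mathbf c)\le2^{d+1}\beta=\varepsilon$ for every $c$.

Fix an admissible $P$, and take $\gamma,a,S,c$ from Lemma 2. If $\sigma<\varepsilon$, then (6) gives a PoA of at least $\kappa(1-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)\kappa$, and we are done. Assume from now on that $\sigma\ge\varepsilon$.

*Step 2: the hidden game.* Remove from $S$ its agent of color $c$, if there is one. Call the resulting set $S'$, and let $m=|S'|\ge\varepsilon n-1$. *Mark* a shared resource if all its $r+2$ agents lie in $S'$ and

$$
f(a_{i_s})=s\ \ (1\le s\le r),\qquad f(c)=0,\qquad g(a_{v_1})=2,\qquad g(a_{v_2})=1.
\tag{9}
$$

At $a$, a marked resource is used by exactly its $r$ carriers. At $\mathbf c$, it has load 1.

The conditions (9) fix $f$ at $r+1$ distinct colors and $g$ at two distinct colors. So the marked fraction of the resources of order $r$ is

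$$
\mu_r=\frac1{4(r+1)^{r+1}}\prod_{h=0}^{r+1}\frac{m-h}{n-h}\ \ge\ \frac{(\varepsilon-(k+3)/n)^{k+3}}{4(k+2)^{k+2}}\ \ge\ \mu.
$$

Set $\Delta_e=(\kappa-1)(\mu/\mu_r)w_e$ on marked resources of order $r$, and $\Delta_e=0$ elsewhere. Since $\gamma=w$ on shared resources, $\gamma+\Delta\in\Gamma$. The total $\Delta$-weight of order $r$ is $t\pi_r$. By (2),

$$
\mathcal L(a;\Delta)=t\rho,\qquad\mathcal L(\mathbf c;\Delta)=t.
\tag{10}
$$

*Step 3: $a$ is an equilibrium of $(G(\Delta),0)$.* Agents outside $S'$ have cost zero under $\Delta$, whatever they select.

Any permutation of $S'$ induces a permutation of the colors $\{a_i:i\in S'\}$, which we extend by fixing all other colors. Relabeling agents and colors together in this way preserves the marked resources and their weights. Hence every $i\in S'$ has $C_i(a;\Delta)=t\rho/m$.

Suppose that $i\in S'$ deviates to a color $c'\ne a_i$. For each marked resource, call $v_{g(c')}$ its *designated* agent. There are two cases.

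- No agent of $S'$ has color $c'$. Then every relabeling fixes $c'$, so all $m$ agents are designated on equal shares of the weight of order $r$.
- Some $i'\in S'$ has color $c'$, and necessarily $i'\ne i$. By (9), $i'$ is never designated. The relabelings that fix $i'$ also fix $c'$, so the other $m-1$ agents are designated on equal shares.

In both cases, $i$ is designated on $\Delta$-weight at least $t\pi_r/m$ of order $r$. After deviating, it uses each of these resources together with the $r$ carriers. Its cost is then at least

$$
\frac tm\sum_r\pi_r(r+1)^d=\frac{t\rho}m.
$$

So no deviation is profitable.

*Step 4: the ratio.* By Lemma 1, $a$ is an equilibrium of $(G(\gamma+\Delta),P)$. By (6) and (10),

$$
\mathrm{PoA}(G(\gamma+\Delta),P)\ge\frac{1+t\rho}{1+\varepsilon+t}\ge\frac{1+t\rho}{(1+\varepsilon)(1+t)}.
$$

By (8), $(1+\varepsilon)(1+t\rho)\ge\kappa+t\rho\ge(1+t)\min\{\kappa,\rho\}$. The PoA is therefore at least $\min\{\kappa,\rho\}/(1+\varepsilon)^2$, and $(1+\varepsilon)^{-2}\ge1-2\varepsilon$. $\blacksquare$

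**Corollary 1.** The bounds (1) hold for all $d\ge1$ and $\delta\in[0,1)$. Moreover:

1. As $d\to\infty$, $R_d(\delta)/\min\{\kappa,\rho_d\}\to1$ uniformly in $\delta$.
2. As $\delta\to0$, $R_d(\delta)=1+2\delta+O(\delta^2)$ uniformly in $d$.
3. For fixed $d$, as $\delta\to1$, $\rho_d-R_d(\delta)=\Theta(1-\delta)$.

*Proof.* Props. 1, 2 and 5 give (1) and the first claim. Props. 1 and 4 give $\kappa-(\kappa-1)^2\le R_d(\delta)\le\kappa$, and hence the second. Props. 2 and 3 give the third, since $1/\kappa=\Theta(1-\delta)$. $\blacksquare$

The second claim complements the local robustness result of [1], whose radius depends on the game. Once $\delta>0$ is fixed, there is a model on which every admissible scheme can lose a fraction $2\delta-O(\delta^2)$ of the optimal cost.

**Remark (cost reports).** Suppose that each agent also sends a message from a set $H$. Payments may depend on all actions and messages, and equilibrium and admissibility refer to pure choices of both. Lemma 1 is unaffected, so Prop. 2 holds for every $H$, even if agents can report all of $\gamma$. In Lemma 2, we record the messages along with $(a,S)$ and replace $2q$ by $2q|H|$ in (5). Props. 4 and 5 therefore hold whenever messages have $o(q)$ bits as $q\to\infty$ for each fixed $n$.

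## V. Numerical Results

Table I evaluates Props. 1 and 4 for affine costs ($\rho_1=2.5$) and quartic costs ($\rho_4\approx267.64$), over the range of errors simulated in [1]. Lower bounds are rounded down and upper bounds are rounded up.

**Table I.** Intervals containing the optimal robust PoA.

| Error $\delta$ | $R_1(\delta)$ | $R_4(\delta)$ |
|---|---|---|
| 0.05 | [1.095, 1.106] | [1.104, 1.106] |
| 0.1 | [1.181, 1.223] | [1.218, 1.223] |
| 0.2 | [1.333, 1.500] | [1.483, 1.500] |
| 0.3 | [1.461, 1.858] | [1.810, 1.858] |
| 0.5 | [1.666, 2.500] | [2.764, 3.000] |

The bounds are already close for the quartic costs used in traffic models. For $\delta\le0.5$, no admissible mechanism improves the worst-case guarantee of dictating the model's optimum by as much as 8%.

## VI. Conclusion and Future Work

We bounded how far the guarantees of [1] can be improved in polynomial congestion games, for deterministic payments that preserve pure equilibria. The optimal robust PoA is $\min\{(1+\delta)/(1-\delta),\rho_d\}$ up to a factor that is at most 4. This factor tends to 1 for small errors, for errors approaching 1, and for large degree.

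The exact value of $R_d(\delta)$ at fixed $d$ and intermediate $\delta$ remains open. Our constructions use general action sets, and those of Sec. IV use exponentially many resources, so structured networks may admit better guarantees. Our proofs also choose the true costs after the payments are fixed. It would be interesting to know whether randomized payments, or payments based on measured latencies, can beat (1).
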